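# A short proof that asynchronous gradient descent approaches the Nash set in ordinal potential games

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the distributed asynchronous gradient descent (DAGD) of Varma, Veetaseveera, Postoyan and Morărescu. Their setting has compact convex action sets, a continuous ordinal potential, twice differentiable costs convex in each player's own action, suitably bounded step sizes, and an update order that visits every player within a bounded time. Under these assumptions, we prove that the DAGD converges to the set of pure Nash equilibria (NE). The proof consists of the projection inequality, one minimum over a compact set and one telescoping sum. It also bounds the number of iterations spent away from the NE set, uniformly in the initial condition. Convergence to the set is the correct form of the theorem: we give a two-player game with a convex $C^2$ potential in which the iterates accumulate on a whole segment. Convergence to a single NE does hold when the NE set is totally disconnected, for instance finite.**

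## I. Introduction

In a potential game [2], any unilateral improvement lowers one function common to all players. This suggests looking for a Nash equilibrium (NE) by letting the players improve in turn. In [1], Varma et al. proposed the *distributed asynchronous gradient descent* (DAGD), in which the active player makes a fixed number of projected gradient steps on its own cost. Their main result, [1, Theorem 1], asserts convergence to a pure NE in ordinal potential games.

The argument in [1] shows that the potential strictly decreases over every $K$ iterations started outside the NE set, where $K$ bounds the time needed to visit all players. It then infers convergence. This inference is incomplete, since the decreases could fade out while the iterates stay far from equilibrium. The argument also leaves open whether the iterates have a limit.

The classical tools for the first issue are the convergence theorems of Zangwill [3] and Meyer [4], which combine descent with continuity and compactness. For block methods, the standard proofs [5], [6] extract subsequences on which the active blocks are fixed, and then carry a limit point through the updates one block at a time. Related best response schemes for potential games are analyzed in [7]. Recently, [8] proved almost sure convergence to the NE set for a different, comparison-based algorithm with a smooth ordinal potential. On the second issue, descent methods are known to have non-convergent trajectories in some cases: see [9], [10] for gradient flows and [11] for exact alternating minimization of convex functions.

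In this context, we give a complete proof that extracts no subsequence and invokes no convergence theorem or invariance principle. A window of $K$ iterations applies one of *finitely many* continuous maps. Hence all windows started at distance at least $\epsilon$ from the NE set lower the potential by a common positive amount, and there can only be boundedly many of them. The underlying compactness principle is that of [3], [4], and measuring a Lyapunov function over several steps is also classical [12]. Our contribution is to reduce the analysis of the DAGD to this count.

We stress how [1, Theorem 1] must be read. As convergence to the NE set, it is proved here with no additional assumption. As convergence to a single point, it is false, as Proposition 1 shows.

Section II recalls the game and the algorithm. Section III contains the proof, followed by two corollaries. Section IV compares the proof with earlier ones and gives the counterexamples.

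**Notations.** The Euclidean norm and inner product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_2$ is the induced matrix norm. The distance from $x$ to a set $S$ is $|x|_S$. For non-empty, closed and convex $S$, the projection $\mathbf P_S$ is continuous, and $y=\mathbf P_S(z)$ satisfies $\langle y-z,u-y\rangle\ge0$ for all $u\in S$. A continuous function $\beta(r,k)$ is of class $\mathcal{KL}$ if it is strictly increasing in $r$, vanishes at $r=0$, and decreases to $0$ as $k\to\infty$.

## II. Problem statement

### A. Game model

Each player $i\in\mathcal N:=\{1,\dots,N\}$ chooses an action $x_i$ in a non-empty compact set $\mathcal X_i\subset\mathbb R^{n_i}$. Its cost is $J_i:\mathcal X\to\mathbb R_{\ge0}$, where $\mathcal X:=\mathcal X_1\times\dots\times\mathcal X_N$. We write $x=(x_i,x_{-i})$ to single out player $i$.

*Definition 1 (Pure NE):* A profile $x\in\mathcal X$ is a pure NE if $x_i$ minimizes $J_i(\cdot,x_{-i})$ on $\mathcal X_i$ for every $i$. The set of pure NE is denoted by $\mathcal X^*$. □

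The assumptions below are those of [1].

*Assumption 1:* There is a continuous function $\phi:\mathcal X\to\mathbb R_{>0}$ such that, for all $i\in\mathcal N$, $x\in\mathcal X$ and $u\in\mathcal X_i$,

$$J_i(u,x_{-i})<J_i(x)\iff\phi(u,x_{-i})<\phi(x).\tag{1}$$

□

*Assumption 2:* The set $\mathcal X$ is convex. Each $J_i$ is twice differentiable on $\mathcal X$, and is convex in $x_i$. □

In particular, $J_i$ and its partial gradient $\nabla_iJ_i$ are continuous on $\mathcal X$, so $\mathcal X^*$ is closed. It is non-empty because, by (1), it contains the minimizers of $\phi$.

### B. The DAGD

*Assumption 3:* Each $L_i:=\sup_{x\in\mathcal X}\|\nabla_i^2J_i(x)\|_2$ is finite, and player $i$ uses a step size $\gamma_i>0$ with $\gamma_iL_i\le1$. □

One projected gradient step of player $i$ is the continuous map $T_i:\mathcal X\to\mathcal X$ given by

$$T_i(x):=\big(\mathbf P_{\mathcal X_i}(x_i-\gamma_i\nabla_iJ_i(x)),\ x_{-i}\big).\tag{2}$$

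Fix positive integers $M_1,\dots,M_N$. Given $x(0)\in\mathcal X$ and an update order $\theta:\mathbb Z_{\ge0}\to\mathcal N$, the DAGD [1, (10)] is

$$x(k+1)=T_{\theta(k)}^{M_{\theta(k)}}(x(k)),\tag{3}$$

where the exponent denotes repeated composition.

*Assumption 4:* There is an integer $K$ such that $\{\theta(k),\dots,\theta(k+K-1)\}=\mathcal N$ for all $k\ge0$. □

In [1], this condition is imposed only for $k\ge2$. Replacing $K$ by $K+2$ gives the form above.

## III. Main results

We first show that a gradient step either certifies a best response or lowers the potential. This is the textbook projected gradient computation [13], combined with (1).

*Lemma 1:* Under Assumptions 1–3, the following holds for all $i\in\mathcal N$ and $x\in\mathcal X$.

1) If $T_i(x)=x$, then $x_i$ minimizes $J_i(\cdot,x_{-i})$ on $\mathcal X_i$.
2) If $T_i(x)\ne x$, then $\phi(T_i(x))<\phi(x)$. □

*Proof:* Write $g:=\nabla_iJ_i(x)$ and $T_i(x)=(y,x_{-i})$. The projection inequality reads

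$$\langle\gamma_ig+y-x_i,\ u-y\rangle\ge0\qquad\text{for all }u\in\mathcal X_i.$$

If $y=x_i$, it gives $\langle g,u-x_i\rangle\ge0$ for all $u\in\mathcal X_i$, and item 1) follows by convexity. If $y\ne x_i$, take $u=x_i$ to get $\langle g,y-x_i\rangle\le-|y-x_i|^2/\gamma_i$. Taylor's formula then yields

$$J_i(y,x_{-i})-J_i(x)\le\Big(\frac{L_i}{2}-\frac1{\gamma_i}\Big)|y-x_i|^2<0,$$

and item 2) follows from (1). ■

We can now prove the main result.

*Theorem 1:* Under Assumptions 1–4, every solution of (3) satisfies $|x(k)|_{\mathcal X^*}\to0$. More precisely, for every $\epsilon>0$ there is $B_\epsilon<\infty$ such that $|x(k)|_{\mathcal X^*}\ge\epsilon$ for at most $B_\epsilon$ indices $k$. The same $B_\epsilon$ serves for all $x(0)$ and all orders $\theta$ with the given $K$. □

*Proof:* Let $\mathcal S$ be the finite set of continuous maps

$$T_{i_K}^{M_{i_K}}\circ\dots\circ T_{i_1}^{M_{i_1}},\qquad\{i_1,\dots,i_K\}=\mathcal N.$$

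For each $k$, Assumption 4 gives $x(k+K)=S(x(k))$ for some $S\in\mathcal S$.

Let $x\notin\mathcal X^*$ and $S\in\mathcal S$. By item 1) of Lemma 1, some $T_i$ moves $x$. This $T_i$ is a factor of $S$, so the state cannot remain at $x$ throughout the evaluation of $S(x)$. By item 2), every move lowers $\phi$. Hence $\phi(S(x))<\phi(x)$.

The finitely many continuous functions $\phi-\phi\circ S$ are therefore positive on the compact set $C_\epsilon:=\{x\in\mathcal X:|x|_{\mathcal X^*}\ge\epsilon\}$. Let $\delta>0$ be a common lower bound for them on this set. Since $\phi(x(k))$ is non-increasing, telescoping gives, for every $n$,

$$\delta\cdot\#\{k<n:x(k)\in C_\epsilon\}\le\sum_{k=0}^{n-1}\big[\phi(x(k))-\phi(x(k+K))\big]\le K(\max\phi-\min\phi).\tag{4}$$

Take $B_\epsilon:=K(\max\phi-\min\phi)/\delta$. ■

This completes the proof of the main theorem, and nothing below is needed for it. The first corollary gives a condition for the iterates to have a limit.

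*Corollary 1:* Suppose Assumptions 1–4 hold and $\mathcal X^*$ is totally disconnected, for instance finite. Then every solution of (3) converges to a single pure NE. □

*Proof:* By (1) and item 2) of Lemma 1, each $T_i$ fixes $\mathcal X^*$ pointwise. The maps $T_i^{M_i}$ are uniformly continuous, so Theorem 1 gives $|x(k+1)-x(k)|\to0$. Ostrowski's theorem [14] states that a bounded sequence in $\mathbb R^n$ whose increments tend to zero has a connected set of cluster points. Here this set lies in $\mathcal X^*$, so it is a single point. ■

The uniformity in Theorem 1 also yields the stability estimate of [1, Theorem 2], provided that all NE minimize the potential. Section IV-C shows that convexity of $\phi$ alone does not suffice.

*Corollary 2:* Suppose Assumptions 1–4 hold and $\mathcal X^*=\arg\min\phi$, which is the case if $\phi$ is convex and differentiable. Then there is $\beta\in\mathcal{KL}$ such that

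$$|x(k)|_{\mathcal X^*}\le\beta(|x(0)|_{\mathcal X^*},k)$$

for all $k$, all $x(0)$ and all orders $\theta$ with the given $K$. □

*Proof:* The sufficient condition is standard, cf. [15]. By (1), at a NE $x$ each $x_i$ minimizes $\phi(\cdot,x_{-i})$. Summing the first-order conditions gives $\langle\nabla\phi(x),z-x\rangle\ge0$ for all $z\in\mathcal X$, so $x$ minimizes the convex function $\phi$.

Now assume $\mathcal X^*=\arg\min\phi$. Given $\epsilon>0$, choose $c>\min\phi$ with $\phi\ge c$ on $C_\epsilon$. The set $U:=\{\phi<c\}$ is forward invariant and disjoint from $C_\epsilon$. By compactness, it contains $\{x\in\mathcal X:|x|_{\mathcal X^*}<\rho\}$ for some $\rho>0$. By Theorem 1, every solution enters $U$ within $B_\rho$ iterations.

Let $b(r,k)$ be the supremum of $|x(\ell)|_{\mathcal X^*}$ over all $\ell\ge k$ and all solutions with $|x(0)|_{\mathcal X^*}\le r$. This function is bounded and monotone in each variable. We have just shown that $b(r,0)\to0$ as $r\to0$, and that $b(\infty,k)\to0$ as $k\to\infty$. Bound $b(\cdot,0)$ above by a continuous, strictly increasing $\alpha$ with $\alpha(0)=0$. Bound $b(\infty,\cdot)$ above by a continuous, positive $\sigma$ decreasing to $0$. Then $b(r,k)\le\sqrt{\alpha(r)\sigma(k)}=:\beta(r,k)$. ■

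## IV. Evaluation of the results

### A. Comparison with earlier proofs

The block descent proofs in [5, Theorem 4.1] and [6, Theorem 2] use nested subsequences, show that the limits of successive iterates agree, and pass to the limit in the optimality conditions. They also minimize the objective itself, or an upper bound tangent to it, whereas the DAGD is tied to $\phi$ only through (1). The shortest route we know from existing results is to prove Lemma 1 and adapt Zangwill's theorem [3] to an aperiodic order. That route still needs the subsequence argument behind Zangwill's theorem, and it concludes for one trajectory at a time. In our proof, the count (4) replaces these limiting steps and gives uniformity as well.

The ingredient missing from the argument in [1] is continuity of the updates, and it cannot be omitted. For $(p,t)\in[0,1]^2$, let

$$J_1=a(t)p^2,\qquad J_2=t^2,\qquad\phi=1+p+t,$$

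where $a(t):=t$ for $t>0$ and $a(0):=1$. Each cost is smooth and convex in its own variable, (1) holds, and $\mathcal X^*=\{(0,0)\}$. Take $\gamma_i=1/4$, $M_i=1$, the order $1,2,1,2,\dots$, and $x(0)=(1,1)$. The potential strictly decreases at every iteration. Yet the iterates converge to $\big(\prod_{j\ge1}(1-2^{-j}),\,0\big)$, which is not a NE. Thus Assumption 2 cannot be understood merely as smoothness in the player's own action.

*Remark 1:* Theorem 1 remains true if each $J_i$ is continuous on $\mathcal X$ and twice differentiable only in $x_i$, the other assumptions being unchanged. Indeed, fix $u\in\mathcal X_i$. By Taylor's formula and $L_i<\infty$, the function $x\mapsto\langle\nabla_iJ_i(x),u-x_i\rangle$ is a uniform limit of continuous difference quotients. Hence the component of $\nabla_iJ_i$ parallel to the affine hull of $\mathcal X_i$ is continuous. The map $T_i$ depends on the gradient only through this component, so it is continuous too. □

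### B. The iterates need not have a limit

In the next example, player 2 slowly moves an oscillating target and player 1 tracks it. Oscillating curves also underlie the constructions in [9], [10].

*Proposition 1:* There is a two-player game with a convex $C^2$ potential, and a solution of (3) satisfying Assumptions 1–4, whose cluster points form a segment of positive length. □

*Proof:* For $x=(p,t)\in[-1,1]\times[0,1]$, define

$$J_1:=t^3(p-\sin\ln t)^2,\qquad J_2:=t^6,\qquad\phi:=1+10t^3+J_1,\tag{5}$$

with $J_1(p,0):=0$. The partial derivatives of $J_1$ of order at most two are $O(t)$, uniformly in $p$. So all three functions are $C^2$. Each cost is convex in its own variable, with $L_1=2$ and $L_2=30$.

For $t>0$, write $s:=\sin\ln t$, $c:=\cos\ln t$ and $e:=p-s$, so that $|e|\le2$. Then

$$\phi_t=t^2(30+3e^2-2ec)>0.$$

Thus $\phi$ and $J_2$ are both strictly increasing in $t$, while $\phi-J_1$ does not depend on $p$. This proves (1). Moreover,

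$$\phi_{pp}=2t^3,\qquad\phi_{pt}=2t^2(3e-c),\qquad\phi_{tt}=t(60+6e^2-10ec+2c^2+2es).$$

Hence $\det\nabla^2\phi=4t^4\big(30-6e^2+e(c+s)\big)\ge8t^4$, and $\phi$ is convex.

Take $\gamma_1=1/2$, $\gamma_2=1/30$, $M_1=M_2=1$, the order $1,2,1,2,\dots$, and $x(0)=(0,1)$. The profiles $(p_n,t_n):=x(2n)$ satisfy

$$p_{n+1}=(1-t_n^3)p_n+t_n^3\sin\ln t_n,\qquad t_{n+1}=t_n-t_n^5/5.$$

The projections are inactive because these values lie in the action sets. The sequence $t_n$ is positive and decreases to $0$, and

$$0<\ln t_n-\ln t_{n+1}=-\ln(1-t_n^4/5)\le t_n^4/4.\tag{6}$$

We claim that $e_n:=p_n-\sin\ln t_n$ satisfies $|e_n|\le t_n$. This holds for $n=0$. If it holds for $n$, then (6) gives

$$|e_{n+1}|\le(1-t_n^3)|e_n|+t_n^4/4\le t_n-3t_n^4/4\le t_{n+1}.$$

Therefore $p_n-\sin\ln t_n\to0$. Finally, $\ln t_n\to-\infty$ with increments tending to zero, so $\sin\ln t_n$ accumulates at every point of $[-1,1]$. The set of cluster points of $x(k)$ is thus $[-1,1]\times\{0\}$. ■

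### C. A convex potential does not ensure stability

In [1, Theorem 2], the conclusion of Corollary 2 is stated for every continuous convex potential. This fails in general. On $[0,1]^2$, let

$$J_1=J_2=(1-pt)^2,\qquad\phi=2-\sqrt{pt}.$$

Both functions are strictly decreasing in the product $pt$, so (1) holds. The potential is continuous and convex, $L_1=L_2=2$, and $\mathcal X^*=\{(0,0),(1,1)\}$.

Take $\gamma_i=1/2$, $M_i=1$ and alternating updates. Player 1 applies $p\mapsto\min\{1,\,p+t(1-pt)\}$, and player 2 acts symmetrically. Each iteration thus raises $p+t$ by an amount in $[0,1]$. Start from $(\eta,\eta)$ with $0<\eta<1/4$. By Theorem 1, $p+t$ tends to $2$, so it belongs to $[1/2,3/2]$ at some iteration. At that iteration, the distance to $\mathcal X^*$ is at least $1/(2\sqrt2)$. Since $\eta$ can be arbitrarily small, $\mathcal X^*$ is not stable.

## V. Conclusion

Under the assumptions of [1], the DAGD converges to the set of pure NE. The proof only counts how many windows of $K$ iterations can each lower a bounded potential by a fixed amount. The iterates converge to one NE if the NE set is totally disconnected, and that set is uniformly globally asymptotically stable if it consists of minimizers of the potential. Our examples show that neither of these two conclusions holds without an additional condition.

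## References

[1] V.S. Varma, J. Veetaseveera, R. Postoyan, and I.-C. Morărescu. Distributed gradient methods to reach a Nash equilibrium in potential games. In *IEEE Conference on Decision and Control*, 2021.

[2] D. Monderer and L.S. Shapley. Potential games. *Games and Economic Behavior*, 14(1):124–143, 1996.

[3] W.I. Zangwill. *Nonlinear Programming: A Unified Approach*. Prentice-Hall, 1969.

[4] R.R. Meyer. Sufficient conditions for the convergence of monotonic mathematical programming algorithms. *Journal of Computer and System Sciences*, 12(1):108–121, 1976.

[5] P. Tseng. Convergence of a block coordinate descent method for nondifferentiable minimization. *Journal of Optimization Theory and Applications*, 109(3):475–494, 2001.

[6] M. Razaviyayn, M. Hong, and Z.-Q. Luo. A unified convergence analysis of block successive minimization methods for nonsmooth optimization. *SIAM Journal on Optimization*, 23(2):1126–1153, 2013.

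[7] F. Facchinei, V. Piccialli, and M. Sciandrone. Decomposition algorithms for generalized potential games. *Computational Optimization and Applications*, 50(2):237–262, 2011.

[8] A. Barakat. Learning in continuous games from pairwise preference feedback. arXiv:2610.05428, 2026.

[9] P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16(2):531–547, 2005.

[10] I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm. Follow the regularized leader does not converge in constrained optimization. arXiv:2610.35004, 2026.

[11] J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Mathematical Programming*, 195:553–603, 2022.

[12] D. Aeyels and J. Peuteman. A new asymptotic stability criterion for nonlinear time-variant differential equations. *IEEE Transactions on Automatic Control*, 43(7):968–971, 1998.

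[13] D.P. Bertsekas. *Nonlinear Programming*, 2nd edition. Athena Scientific, 1999.

[14] A.M. Ostrowski. *Solution of Equations and Systems of Equations*, 2nd edition. Academic Press, 1966.

[15] A. Neyman. Correlated equilibrium and potential games. *International Journal of Game Theory*, 26(2):223–227, 1997.
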